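# A Randomized Elimination Algorithm for Unary Geometric Programs and VLSI Circuit Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Elmore delay model, Lagrangian relaxation turns gate and wire sizing into a sequence of unary geometric programs. Chu and Wong proved that a greedy algorithm solves such a program in linear time when a parameter $\sigma$, which bounds its convergence ratio, is less than 1. Their bound contains the factor $1/(1-\sigma)$. We replace this factor by a power of its logarithm, while keeping the runtime linear in the size of the program and in $\log(1/\varepsilon)$. Consider a program with $m$ terms whose upper bounds are at most $1+\Delta$ times its lower bounds. If $\sigma<1$, our randomized algorithm finds every optimal variable within relative error $\varepsilon$ in expected time $O(m\log\frac{2+\Delta}{\varepsilon}\log^{13}\frac{2}{1-\sigma})$. With no assumption on $\sigma$, it approximates the optimal value within a factor $1+\varepsilon$ in expected time $O(m\log^{14}\frac{2+\Delta}{\varepsilon})$. For a circuit with $n$ components, bounded fan-in and nets of size at most $\nu$, the first bound becomes $O(n\log\frac{2+\Delta}{\varepsilon}\log^{14}\frac{\nu}{1-\sigma})$. Time is counted in exact real operations, on data with polynomially bounded exponents.

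**Keywords:** VLSI design, unary geometric programming, gate sizing, wire sizing, vertex elimination, randomized algorithms

## 1. Introduction

Enlarging a gate or a wire lowers its resistance but adds to the load on the components that drive it. Fishburn and Dunlop [9] observed that the resulting tradeoff is a geometric program. Chen, Chu and Wong [3] removed the timing constraints by Lagrangian relaxation, and Chu and Wong [6] identified the subproblem that remains.

**Definition 1** ([6]). A *unary geometric program* asks to minimize
$$u(x)=\sum_k\frac{\alpha_k}{x_k}+\sum_k\beta_kx_k+\sum_{j\ne k}\gamma_{kj}\frac{x_k}{x_j}$$
subject to $0<L_k\le x_k\le U_k$ for $1\le k\le n$. All coefficients are non-negative, and we assume that every variable occurs in $u$.

Let $A_k(x)=\sum_j\gamma_{jk}x_j$ and $B_k(x)=\sum_j\gamma_{kj}/x_j$. With the convention $0/0=0$, put
$$\phi_k=\frac{A_k(U)}{A_k(U)+\alpha_k},\quad \theta_k=\frac{B_k(L)}{B_k(L)+\beta_k},\quad \sigma=\max_k\frac{\phi_k+\theta_k}{2},\quad \tau=\frac1{1-\sigma},$$
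and let $\Delta=\max_k(U_k-L_k)/L_k$. If $\alpha_k+\beta_k>0$ for all $k$, then $\sigma<1$. A feasible $x$ has *precision* $\varepsilon$ if $|x_k-x_k^*|\le\varepsilon x_k^*$ for all $k$, where $x^*$ is the optimum.

The greedy algorithm of [6] optimizes one variable at a time. It reaches precision $\varepsilon$ after $O(\tau\log\frac{\tau(2+\Delta)}{\varepsilon})$ passes, each of linear cost. The main theorem of [6] is the resulting bound $O(n\log(1/\varepsilon))$ for circuits, in which $\tau$ and $\Delta$ are treated as constants. However, $\tau$ depends on the Lagrange multipliers and the electrical parameters, and it can be arbitrarily large.

Rautenbach and Szegedy [17] also proved linear convergence of cyclic relaxation for programs of this kind. Without bounds on the variables, the problem is matrix balancing and the greedy algorithm is Osborne's iteration. Cai, Altschuler and Diakonikolas [2] showed that this iteration runs in near-linear time, with polynomial dependence on $1/\varepsilon$.

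A different line of work avoids $\tau$ by using graph algorithms. Newton-type methods balance matrices of bounded scaling range with an overhead polylogarithmic in $n/\varepsilon$ [7]; see also [1]. Chen, Peng and Wang [5] minimize a Laplacian quadratic subject to lower bounds in time $O(m\log^8n\log(1/\varepsilon))$. The dual of a unary geometric program is a convex-cost flow problem, and [4] gives $m^{1+o(1)}$-time algorithms for a broad class of such problems. All these bounds exceed $m$ by a factor that grows with $n$. So does the bound of [10] for unconstrained Laplacian systems.

We obtain a runtime that is linear in the size of the program and polylogarithmic in $\tau$. We know of no earlier algorithm for these programs with both properties. To cover wire trees, whose delay has many terms but a short description, we allow the following input format.

**Definition 2.** Let $x_0=1$. A *factored form* of $u$ expresses it as a sum of products
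$$\Big(\sum_{j\in J}\frac{a_j}{x_j}\Big)\Big(\sum_{k\in K}c_kx_k\Big).$$
Each product has its own positive coefficients and its own disjoint non-empty sets $J,K\subseteq\{0,\dots,n\}$. The *size* $m$ is the sum of $|J|+|K|$ over all products, and the *width* $h$ is its maximum. A plain list of terms has width 2.

For $\sigma<1$, our algorithm reaches precision $\varepsilon$ in expected time
$$O\Big(m\,\log\frac{2+\Delta}{\varepsilon}\,\log^{13}(h\tau)\Big).$$
The output is always correct, and only the runtime is random. For a list of terms, this improves the dependence on $\tau$ in [6] exponentially, and is no worse in $m$, $\Delta$ or $\varepsilon$. The constants are large, so the improvement is asymptotic.

Throughout, unit time is charged for an exact real operation (including $\exp$, $\ln$ and rounding down) and for a uniform random number. The binary exponents of the non-zero data are assumed to be bounded by a fixed polynomial in $m$. This assumption is used only to sort integers in linear time.

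The algorithm builds on several known ideas:

- The outer iteration is the box-constrained Newton method of [1,7].
- The sequence of sampled graphs is that of Sachdeva and Zhao [18], which draws on [8,13,14].
- Convex vertex functions with geometrically spaced breakpoints are used in [5], where only vertices of degree one are eliminated.
- Heavy variables are treated before light ones, as in [16].

We add three ingredients. The first eliminates constrained vertices of any degree, with losses that add over the rounds instead of multiplying. The second is a sampling inequality whose oversampling factor does not depend on $n$. The third converts a small objective gap into a small error in every variable without losing a factor $\log n$.

Section 2 approximates the program by a quadratic program on a graph, and section 3 gives the elimination algorithm for the latter. Section 4 proves the main theorem, which section 5 applies to circuits.

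## 2. Reduction to quadratic programs on graphs

This section collects the facts that we need about the objective. Section 2.1 concerns the adjustment of a single variable, and section 2.2 concerns small boxes.

We write $z_k=\ln x_k$ and $g(z)=u(x)$, so that $g$ is convex. A *box* is a product of closed intervals inside the feasible region for $z$. The statements below apply to minimization over any box, with $\sigma$ taken from the original program. The norm $\|\cdot\|$ is the maximum norm.

### 2.1. Local adjustment

Let $p_k^+=(B_k+\beta_k)x_k$ and $p_k^-=(A_k+\alpha_k)/x_k$. The first and second derivatives of $g$ in $z_k$ are $p_k^+-p_k^-$ and $p_k^++p_k^->0$. Let $F_k(z)$ be the best value of $z_k$ in its interval when the other variables are fixed. The next lemma restates the analysis of [6] in logarithmic variables.

**Lemma 1.** Let $\sigma<1$.

(a) $F_k$ is non-decreasing, and $|F_k(z)-F_k(z')|\le\sigma\|z-z'\|$.

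(b) Freeze the variables outside a set $X$. The remaining problem has a unique optimum $z^\circ$, which is non-decreasing in the frozen values. Every $z$ in the box with the same frozen values satisfies $\|z-z^\circ\|\le\tau\max_{k\in X}|F_k(z)-z_k|$.

*Proof.* If $p_k^+$ or $p_k^-$ vanishes identically, then $F_k$ is constant. Otherwise $F_k$ is the projection of $\frac12\ln(A_k+\alpha_k)-\frac12\ln(B_k+\beta_k)$ onto an interval. The partial derivatives of this expression are non-negative, and their sum is at most $(\phi_k+\theta_k)/2$. This gives (a).

By convexity, the optima in (b) are the fixed points of $(F_k)_{k\in X}$. This map is a monotone contraction with ratio $\sigma$, which gives (b). □

### 2.2. Narrow boxes

A box is *$r$-narrow* if all its sides have length at most $r$, where $0<r\le1/2$. On such a box, each term of $u$ varies by a factor of at most 3, and stays within a factor 2 of its value at the lower corner. Let $\pi_k$ be the value of $p_k^++p_k^-$ at that corner.

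Fix $z$ in the box and let $b=\nabla g(z)$. For $v$ with $v_0=0$, let $H(v)$ be the sum, over all terms $cx_k/x_j$ with $0\le j,k\le n$, of the value of the term at $z$ times $(v_k-v_j)^2$. We have $y^2/3\le e^y-1-y\le y^2$ for $|y|\le1$. Hence, whenever $z+v$ is in the box,
$$b^\top v+\tfrac13H(v)\le g(z+v)-g(z)\le b^\top v+H(v).\tag{1}$$

**Lemma 2.** In the setting of lemma 1(b), if the box is $r$-narrow, then
$$g(z)-g(z^\circ)\ge\frac1{6\tau}\sum_{k\in X}\pi_k(z_k-z_k^\circ)^2.$$

*Proof.* Apply (1) at $z^\circ$ with $v=z-z^\circ$. Optimality gives $b_kv_k\ge0$, so $b_kv_k\ge|p_k^+-p_k^-|v_k^2$. Also $H(v)\ge\sum_k(\alpha_k/x_k+\beta_kx_k)v_k^2$, and
$$\frac{\alpha_k}{x_k}+\beta_kx_k\ge(1-\phi_k)p_k^-+(1-\theta_k)p_k^+\ge\frac2\tau\min\{p_k^+,p_k^-\}.$$
The total coefficient of $v_k^2$ is therefore at least $(p_k^++p_k^-)/(3\tau)\ge\pi_k/(6\tau)$. □

The *energy* of a weighted graph is the form $Q(v)=\sum\omega(v_j-v_k)^2$, summed over its edges $jk$ with weights $\omega$.

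**Lemma 3.** From a factored form of size $m$, one can build in time $O(m)$ a graph with $m$ edges and total weight $4g(z)$, whose vertices are $0,\dots,n$ and one center for each product. Every extension of $v$ to the centers satisfies $Q(v)\ge H(v)$. Some extension with the same maximum norm satisfies $Q(v)=2H(v)$.

*Proof.* Consider a product whose factors have values $a$ and $c$ at $z$. Join its center to each $j\in J$ with weight $2ca_j/x_j$, and to each $k\in K$ with weight $2ac_kx_k$.

Draw $j$ and $k$ independently, with probabilities proportional to these weights. The product contributes $ac\,\mathbb E(v_j-v_k)^2$ to $H$. If the center has value $y$, the product contributes $2ac\,[\mathbb E(v_j-y)^2+\mathbb E(v_k-y)^2]$ to $Q$. The second quantity is always at least the first, and it is twice the first when $y=\mathbb Ev_k$. □

## 3. Elimination algorithm for solving quadratic programs on graphs

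Let $G$ be a loopless weighted multigraph with $m$ edges, a vertex set $V$ of size $O(m)$, total weight $W$ and energy $Q$. Let $\Omega=\prod_k\Omega_k$, where each $\Omega_k\subseteq[-1,1]$ is a closed interval containing 0. We seek $v\in\Omega$ for which $b^\top v+Q(v)$ is small. Section 3.1 states the algorithm, section 3.2 studies the graphs that it samples, and section 3.3 bounds the value of its output.

### 3.1. The elimination algorithm

Each vertex carries a convex function of its own value. When a vertex is eliminated, it passes a smoothed copy of its function to the surviving vertices, in proportion to the probabilities that a random walk reaches them. The total edge weight decays geometrically in expectation, so after a few rounds the remaining edges can be ignored.

Fix an integer $T\ge1$ and put
$$s=24000\,T^6,\qquad\rho=1+\frac1T,\qquad\Gamma=\{0\}\cup\{\pm\rho^{-i}:0\le i\le T^2\}.$$
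Note that $2\le\rho^T<3$.

Round $t$ works with a graph $G_t$ on a set $V_t$, with energy $Q_t$, total weight $W_t$ and weighted degrees $d_k$. It removes a set $C_t$ and leaves $V_{t+1}=V_t\setminus C_t$. A *walk* chooses each edge with probability proportional to its weight, and stops as soon as it is in $V_{t+1}$.

For $c\in C_t$, let $M_{cj}$ be the probability that a walk from $c$ stops at $j$. Define $\widehat M_{cj}$ in the same way, except that a walk which has not stopped after $T$ steps is sent to one fixed vertex of $V_{t+1}$. We omit the index $t$ from $d$, $M$ and $\widehat M$.

**Elimination algorithm.**

S1. Split each edge of weight $\omega$ into $s\lceil\omega m/W\rceil$ equal parallel edges. Call the result $G_0$, and set $f_k^0(y)=b_ky$.

S2. **for** $t:=0$ to $T-1$ **do**

- (a) Mark each vertex of $V_t$ independently with probability $1/4$. Let $C_t$ consist of the marked vertices $c$ with $d_c>0$ whose edges to marked vertices have total weight at most $d_c/2$.
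- (b) Extend every edge of $G_t$ at both ends by independent walks. If the whole route has edge weights $\omega_1,\dots,\omega_l$, join its ends in $G_{t+1}$ by an edge of weight $1/\sum_i\omega_i^{-1}$. Discard loops.
- (c) For $c\in C_t$, let
$$\psi_c(y)=\min_{a\in\Omega_c}\{f_c^t(a)+24d_c(a-y)^2\},\tag{2}$$
and let $\widehat\psi_c$ be its piecewise linear interpolant on $\Gamma$. For $j\in V_{t+1}$, set $f_j^{t+1}=f_j^t+\sum_{c\in C_t}\widehat M_{cj}\widehat\psi_c$.

S3. For $k\in V_T$, let $v_k$ minimize $f_k^T$ over $\Omega_k$.

S4. **for** $t:=T-1$ down to 0, and for each $c\in C_t$, let $v_c$ attain the minimum in (2) at $y=(\widehat Mv)_c$.

The output lies in $\Omega$. By induction, all the functions $f_k^t$, $\psi_c$ and $\widehat\psi_c$ are convex on $[-1,1]$ and non-positive at 0. By the choice of $C_t$, each step of a walk ends it with probability at least $1/2$.

### 3.2. Properties of the sampled graphs

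Let $R(j,k)$ be the effective resistance in the original graph $G$. It satisfies the triangle inequality [11], and $R(j,k)\le1/\omega$ if $G$ has an edge $jk$ of weight $\omega$.

Let $S_t(v)$ be the minimum of $Q_t$ over the values on $C_t$, with the values on $V_{t+1}$ given by $v$. This is the Schur complement of $Q_t$. It is the energy of a graph on $V_{t+1}$ in which vertex $k$ has degree at most $d_k$. The minimum is attained at $Mv$, and the block of the Laplacian on $C_t$ is at most $2\,\mathrm{diag}(d)$ as a quadratic form. Therefore
$$S_t(v)\le Q_t(v)\le S_t(v)+2\sum_{c\in C_t}d_c\big(v_c-(Mv)_c\big)^2.\tag{3}$$

Parts (a) and (b) of the next lemma are as in [8,18].

**Lemma 4.**

(a) $G_t$ has at most $2ms$ edges. Each edge $jk$ of weight $\omega$ satisfies $\omega\le W/(ms)$ and $\omega R(j,k)\le1/s$.

(b) Given $G_t$ and $C_t$, the expectation of $Q_{t+1}$ is $S_t$.

(c) $\mathbb EW_t\le(7/8)^tW$, and $\mathbb EQ_t(w)\le Q(w)$ for every fixed $w$.

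*Proof.* (a) The claims hold for $G_0$. Each edge produces at most one new edge, of no greater weight. Along a route from $j$ to $k$, the triangle inequality gives $R(j,k)\le\sum_i1/(s\omega_i)$.

(b) Consider a route between distinct vertices $j,k\in V_{t+1}$ whose inner vertices lie in $C_t$. Let $\chi$ be the product of its edge weights divided by the product of the degrees of its inner vertices, counted with multiplicity. By the Neumann series for the inverse of the block on $C_t$, the weight of $jk$ in the Schur complement is the sum of $\chi$ over these routes. Step S2(b) grows the route from its $i$th edge with probability $\chi/\omega_i$, and gives it weight $1/\sum_i\omega_i^{-1}$. Its expected contribution is thus $\chi$.

(c) By Markov's inequality, a vertex with $d_k>0$ joins $C_t$ with probability at least $\frac14\cdot\frac12$. By (b), the expectation of $2W_{t+1}$ given $G_t$ and $C_t$ is at most $\sum_{k\notin C_t}d_k$. This proves the first claim. The second follows from (b) and (3). □

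The output $v$ depends on the samples, so we need an estimate that holds for all $v$ at once. The spectral estimates of [14,18] require $s$ to grow with $n$. For bounded vectors, a small additive error removes this requirement.

**Lemma 5.** Take $N$ independent random weighted edges on $V$, with loops allowed. Suppose that every possible edge $jk$, of weight $\omega$, satisfies $\omega\le\bar\omega$ and $\omega R(j,k)\le1/s$. Let $Y$ be the energy of these edges and $\overline Y$ its expectation. There is a random variable $Z$ with $\mathbb EZ\le24\cdot2^{-T}N\bar\omega$ such that
$$\overline Y(v)\le\rho\,Y(v)+\frac{Q(v)}{6T}+Z\qquad\text{for all }v\in[-1,1]^V.$$

We defer the proof to the appendix. Put $D_t(v)=\sum_{c\in C_t}d_c\big(v_c-(\widehat Mv)_c\big)^2$.

**Lemma 6.** There is a random variable $Z$ with $\mathbb EZ\le O((7/8)^T)W$ such that
$$Q(v)\le24\sum_{t<T}D_t(v)+Z\qquad\text{for all }v\in[-1,1]^V.$$

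*Proof.* We have $|(Mv)_c-(\widehat Mv)_c|\le2\cdot2^{-T}$. So (3) gives
$$Q_t(v)\le S_t(v)+4D_t(v)+32\cdot4^{-T}W_t.$$
By lemma 4, we may apply lemma 5 to step S2(b), conditionally on $G_t$ and $C_t$, with $N\bar\omega\le2W$. This yields
$$Q_t(v)\le\rho\,Q_{t+1}(v)+4D_t(v)+\frac{Q(v)}{6T}+Z_t,$$
where $Z_t$ does not depend on $v$ and $\mathbb EZ_t\le80\cdot2^{-T}W$.

Multiply by $\rho^t$ and sum over $t$. Since $Q_0=Q$, $Q_T(v)\le4W_T$ and $\rho^T<3$, we get
$$Q(v)\le\tfrac12Q(v)+12\sum_tD_t(v)+12W_T+\sum_t\rho^tZ_t.$$
The claim follows from lemma 4(c). □

### 3.3. Quality of the solution

Let $\Phi_t(w)=\sum_{k\in V_t}f_k^t(w_k)$. The next lemma bounds the loss in one round.

**Lemma 7.** For every $w\in\Omega$,
$$\rho\,\Phi_{t+1}(w/\rho)\le\Phi_t(w)+576\,Q_t(w)+O(2^{-T})W_t.$$

*Proof.* We first show that, for $|y|\le1$,
$$\widehat\psi_c(y/\rho)\le\psi_c(y)/\rho+24d_c4^{-T}.\tag{4}$$
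If $|y|/\rho\ge\rho^{-T^2}$, then $y/\rho$ belongs to a cell of $\Gamma$ that lies between 0 and $y$. On this cell, the chord of $\psi_c$ is below its chord from 0 to $y$. As $\psi_c(0)\le0$, this gives (4).

Otherwise $y/\rho$ belongs to a cell of length at most $2^{-T}$. The function $\psi_c(y)-24d_cy^2$ is concave, being a minimum of affine functions. So the interpolation error on this cell is at most $24d_c4^{-T}$. Since $\psi_c(y/\rho)\le\psi_c(y)/\rho$, we again obtain (4).

Convexity also gives $f_j^t(w_j/\rho)\le f_j^t(w_j)/\rho$. Taking $a=w_c$ in (2) gives $\psi_c(w_j)\le f_c^t(w_c)+24d_c(w_c-w_j)^2$. The rows of $\widehat M$ sum to 1, and differ from those of $M$ by moving mass at most $2^{-T}$. Hence
$$\rho\,\Phi_{t+1}(w/\rho)\le\Phi_t(w)+24\sum_{c,j}d_cM_{cj}(w_c-w_j)^2+O(2^{-T})W_t.$$

It remains to bound the sum. Let $P$ be the transition matrix of the walk restricted to $C_t\times C_t$. Its row sums are at most $1/2$, so reversibility gives $\sum_cd_c(P^i)_{cc'}\le2^{-i}d_{c'}$. Let $\xi_i$ be the change of $w$ in step $i+1$ of a walk from $c$, with $\xi_i=0$ once the walk has stopped. Then $\sum_cd_c\mathbb E_c\xi_i^2\le2^{1-i}Q_t(w)$. By Minkowski's inequality,
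$$\sum_{c,j}d_cM_{cj}(w_c-w_j)^2\le\Big(\sum_{i\ge0}2^{(1-i)/2}\Big)^2Q_t(w)\le24\,Q_t(w).\qquad\square$$

Lemmas 6 and 7 combine as follows.

**Theorem 1.** The elimination algorithm takes expected time $O(mT^{10})$. There is an absolute constant $c_0$ such that, for every fixed $w\in\Omega$, its output satisfies
$$\mathbb E\big[b^\top v+Q(v)\big]\le\rho^{-T}\big(b^\top w+576\,T\,Q(w)\big)+c_0(7/8)^TW.$$

*Proof.* For $c\in C_t$, step S4 and convexity give
$$f_c^t(v_c)+24d_c\big(v_c-(\widehat Mv)_c\big)^2=\psi_c\big((\widehat Mv)_c\big)\le\sum_j\widehat M_{cj}\widehat\psi_c(v_j).$$
Thus $\Phi_t(v)+24D_t(v)\le\Phi_{t+1}(v)$. Summing over $t$, and using lemma 6 and step S3, we obtain
$$b^\top v+Q(v)\le\Phi_T(v)+Z\le\Phi_T(\rho^{-T}w)+Z.$$
Now apply lemma 7 to $\rho^{-t}w\in\Omega$, multiply by $\rho^t$ and sum. The result is
$$\rho^T\Phi_T(\rho^{-T}w)\le b^\top w+576\sum_{t<T}Q_t(w)+O(2^{-T})\sum_{t<T}W_t.$$
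Taking expectations and using lemma 4(c) proves the inequality.

For the runtime, each $G_t$ has $O(mT^6)$ edges. A walk has expected length at most 2, and each step takes constant time after linear preprocessing by the alias method [19]. A function is stored by its $O(T^2)$ values on $\Gamma$, and (2) is evaluated at one point in time $O(T^2)$. A product with $\widehat M$ or its transpose takes $O(T)$ passes over the edges, and step S2(c) needs one such product for each point of $\Gamma$. So a round takes expected time $O(mT^9)$. □

## 4. Algorithm for solving unary geometric programs

We proceed in three steps. Section 4.1 obtains a small objective gap on a narrow box. Section 4.2 turns this into a small error in every variable. Section 4.3 removes the restriction to narrow boxes.

### 4.1. Reducing the objective gap

**Lemma 8.** Let $g$ have a factored form of size $m$, and let $g^*$ be its minimum on an $r$-narrow box. For $0<\delta\le1/2$, a point $z$ of the box with $\mathbb Eg(z)-g^*\le\delta r^2g^*$ can be found in expected time $O(m\log^{12}(1/\delta))$.

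*Proof.* From any point $z$, first take the feasible step $v$ that minimizes $b^\top v$. By (1), the resulting gap is at most $H(v)\le4r^2g(z)\le12r^2g^*$.

Now let the current point $z$ have gap $e$, and let $z^*$ be an optimum. Build the graph of lemma 3, whose weight is at most $12g^*$. Require that $z+v$ lie in the box, that $v_0=0$, and that the center values lie in $[-r,r]$. Extend $b$ by zeros. Run the elimination algorithm on the variables $v/r$ with linear term $b/r$, and move to $z+v$.

Let $\lambda=1/(3456T)$, and extend $w=\lambda(z^*-z)$ so that $Q(w)=2H(w)$. By (1),
$$b^\top w+576\,T\,Q(w)=\lambda\big(b^\top(z^*-z)+\tfrac13H(z^*-z)\big)\le-\lambda e.$$
By (1), lemma 3 and theorem 1, the expected new gap is at most
$$(1-\lambda/3)\,e+12c_0(7/8)^Tr^2g^*.$$
Choose $T=O(\log(1/\delta))$ with $36c_0(7/8)^T/\lambda\le\delta/2$. Then $O(T\log(1/\delta))$ repetitions suffice. □

### 4.2. Reducing the error in every variable

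A small gap says little about a variable whose terms are small. We therefore admit the variables in order of decreasing weight. At each stage we solve two problems, in which the variables not yet admitted are put at their lower and at their upper ends. A variable is fixed as soon as the two solutions nearly agree on it.

Let $m_k$ be the number of products that contain $x_k$. For a set $X$ of variables, write $m(X)=\sum_{k\in X}m_k$ and $\pi(X)=\sum_{k\in X}\pi_k$. For integers $i$, define the classes
$$Y_i=\{k:2^{-i}\le\pi_k/m_k<2^{1-i}\}.$$
Put $\eta=r/(16\tau)$. Every variable is first *waiting*, then *active*, and finally *finished*.

**Bracketing algorithm.** Perform the following steps for each non-empty class $Y_i$, in increasing order of $i$.

S1. Make the variables of $Y_i$ active. Let $X$ be the set of all active variables.

S2. Form two programs on $X$, in which the finished variables are frozen at their final values. The waiting variables are frozen at their lower ends in the first program and at their upper ends in the second. Drop constant terms.

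S3. Apply lemma 8 to each program with $\delta=1/(h\tau^7)$. Then, while some $k\in X$ has $|F_k(z)-z_k|>\eta/\tau$, set $z_k:=F_k(z)$. Call the two results $\hat z^-$ and $\hat z^+$.

S4. Finish each $k\in X$ with $|\hat z_k^+-\hat z_k^-|\le3\eta$, giving it the value $\hat z_k^-$.

**Lemma 9.** Let $\sigma<1$, and let $z^*$ be the optimum on an $r$-narrow box. The bracketing algorithm returns $z$ with $\|z-z^*\|\le r/4$, in expected time $O(m\log^{13}(h\tau))$.

*Proof.* Let $z^-$ and $z^+$ be the exact optima of the two programs of a stage. Lemma 1(b) gives $\|\hat z^\pm-z^\pm\|\le\eta$. In the last stage the two programs coincide, so every variable is eventually finished.

*Error.* We show by induction that every finished variable is within $4\tau\eta=r/4$ of its optimal value. At the start of a stage, let $z^\circ$ be the optimum with only the finished variables frozen. For an unfinished $k$, lemma 1(a) gives $|z_k^\circ-z_k^*|\le\sigma\|z^\circ-z^*\|$. Hence $\|z^\circ-z^*\|\le4\tau\eta$, and $|z_k^\circ-z_k^*|\le4\sigma\tau\eta$ for unfinished $k$.

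By lemma 1(b), $z^-\le z^\circ\le z^+$. So a variable finished in this stage is within $4\eta$ of $z_k^\circ$. Its error is at most $4\eta+4\sigma\tau\eta=4\tau\eta$.

*Weight of the active set.* Let $g^-$ and $g^+$ be the two objectives, as functions of the variables in $X$. Consider
$$\big[g^-(z^+)-g^-(z^-)\big]+\big[g^+(z^-)-g^+(z^+)\big].$$
A term of $u$ cancels here unless it contains both an active and a waiting variable. In that case it contributes a mixed second difference, which is at most $r^2$ times its maximum on the box. So the expression is at most $2r^2\pi(X'')$, where $X''$ is the waiting set.

Let $X'$ be the set that remains active after step S4. Every $k\in X'$ has $|z_k^+-z_k^-|>\eta$. The second bracket is non-negative, and by lemma 2 the first is at least $\eta^2\pi(X')/(6\tau)$. Therefore $\pi(X')\le3072\,\tau^3\pi(X'')$.

Write $X_i$ for the set $X$ of stage $i$, and let $\Pi_i=\sum_{j\ge i}\pi(Y_j)$. Applying the last bound to the preceding stage gives the first inequality below. The second follows from the definition of the classes:
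$$\pi(X_i)\le3073\,\tau^3\Pi_i,\qquad\sum_i2^i\Pi_i\le\sum_i\sum_{j\ge i}2^{i+1-j}m(Y_j)\le4m.\tag{5}$$

*Size of the active sets.* Let $l=\lceil\log_2(3073\,\tau^3)\rceil$. An active variable of class at most $i-l$ has $m_k\le2^{i-l}\pi_k$. By (5), these variables contribute at most $2^i\Pi_i$ to $m(X_i)$. The other active variables lie in $Y_{i-l+1},\dots,Y_i$. Hence
$$\sum_im(X_i)\le(l+4)m.\tag{6}$$

*Runtime.* The classes are ordered by radix sort in time $O(m)$. We store the value of every factor for both current vectors. To form a program in step S2, scan the products that meet $X_i$. Split each factor into its active part and a constant, which is found by subtraction. Each product then yields at most three non-constant products. In time $O(m(X_i))$, this gives a factored form of size $O(m(X_i))$ and width at most $h$. The stored values are updated after the stage within the same time. By (6), all calls to lemma 8 take expected time $O(m\log^{13}(h\tau))$.

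For the loop in step S3, maintain $A_k$ and $B_k$ for the active variables, together with a list of the variables that pass its test. An adjustment of $z_k$ costs $O(hm_k)$, and $m_k\le2^i\pi_k$. The second derivative of $g$ in $z_k$ is at least $\pi_k/2$, so the adjustment lowers the objective by at least $\pi_k\eta^2/(4\tau^2)$. If the loop starts with gap $e$, it therefore ends after time $O(h2^i\tau^4e/r^2)$.

Each of the two programs has optimal value at most $2\pi(X_i)$. So (5) gives $\mathbb Ee=O(\delta r^2\tau^3\Pi_i)$, and the loop takes expected time $O(2^i\Pi_i)$. By (5) again, these times sum to $O(m)$. □

### 4.3. Total runtime

The following lemma is a continuous analogue of a known property of steepest descent for convex tension problems [12].

**Lemma 10.** Let $\sigma<1$, and let $z^*$ be the optimum of the original program. Suppose that $z$ is feasible, $\|z-z^*\|\le a$ and $0<d\le a$. If $z'$ is the best feasible point within distance $d$ of $z$, then $\|z'-z^*\|\le a-d$.

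*Proof.* Suppose that $e=\|z'-z^*\|>0$. Choose $k$ with $z_k'-z_k^*=e$; the case of the opposite sign is symmetric. On the original box, lemma 1(a) gives $F_k(z')\le z_k^*+\sigma e<z_k'$. A small decrease of $z_k'$ is therefore feasible for the original program and lowers $g$. Hence $z_k'=z_k-d$, and $e\le a-d$. □

**Theorem 2.** Consider a unary geometric program with $\sigma<1$, given in a factored form of size $m$ and width $h$. Let $0<\varepsilon\le1$. In the model of section 1, from any feasible starting solution, a solution of precision $\varepsilon$ can be computed in expected time
$$O\Big(m\,\log\frac{2+\Delta}{\varepsilon}\,\log^{13}\frac{h}{1-\sigma}\Big).$$

*Proof.* Maintain a feasible $z$ and a bound $a\ge\|z-z^*\|$, starting with $a=\ln(1+\Delta)$. While $a>\varepsilon/2$, let $d=\min\{a,1/4\}$. The feasible points within distance $d$ of $z$ form a $2d$-narrow box. Replace $z$ by the output of the bracketing algorithm on this box. By lemmas 9 and 10, we may then replace $a$ by $a-d/2$.

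Thus $a$ falls by $1/8$ in each step until it is at most $1/4$, and it is halved in each later step. The number of steps is $O(\log((2+\Delta)/\varepsilon))$. At the end, every relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$. □

Because the dependence on $\tau$ is so weak, the assumption $\sigma<1$ can be dropped when only the objective value matters.

**Theorem 3.** Consider any unary geometric program, given in a factored form of size $m$ and width $h$, with optimal value $u^*$. Let $0<\varepsilon\le1$. In the model of section 1, a feasible $x$ with $u(x)\le(1+\varepsilon)u^*$ can be computed in expected time $O\big(m\log^{14}\frac{h(2+\Delta)}{\varepsilon}\big)$.

*Proof.* Let $\pi_k$ be the value of $p_k^++p_k^-$ at $x=L$, and let $\kappa=\varepsilon/(6(1+\Delta)^2)$. Add the terms $\kappa\pi_kx_k/L_k$ to $u$. Since $L_kB_k(L)\le\pi_k$, the new program has $\theta_k\le1/(1+\kappa)$, and hence $\tau\le4/\kappa$.

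The added terms sum to at most
$$2\kappa(1+\Delta)u(L)\le2\kappa(1+\Delta)^2u^*=\varepsilon u^*/3.$$
Solve the new program to precision $\varepsilon/8$ by theorem 2. Each term then exceeds its value at the new optimum by a factor of at most $(1+\varepsilon/8)/(1-\varepsilon/8)\le1+\varepsilon/3$. So $u(x)\le(1+\varepsilon/3)^2u^*\le(1+\varepsilon)u^*$. □

## 5. Application to VLSI circuits

Section 5.1 shows that the sizing subproblems of [6] have short factored forms. Section 5.2 shows that the greedy algorithm does need the factor $\tau$.

### 5.1. Runtime for circuit component sizing

A *net* is the tree of wire segments driven by one gate or input driver, together with the gate input pins that it reaches. Let $\nu\ge2$ bound the number of segments and pins in a net. As in [6], the circuit is combinational and each gate has a bounded number of inputs.

By [6, section 2], the objective of a Lagrangian relaxation subproblem is a non-negative combination of the component delays and the sizes $x_k$, up to a constant. Again up to a constant, the delay of component $j$ is
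$$\frac{\hat r_j}{x_j}\Big(\sum_k\hat c_kx_k+\text{a fixed capacitance}\Big).$$
The sum runs over the segments and pins strictly downstream of $j$ in the net that $j$ belongs to or drives. A pin carries the size of its gate.

**Theorem 4.** Consider such a subproblem for a circuit with $n$ components, and suppose that $\sigma<1$. Let $0<\varepsilon\le1$. In the model of section 1, sizes of precision $\varepsilon$ can be computed in expected time
$$O\Big(n\,\log\frac{2+\Delta}{\varepsilon}\,\log^{14}\frac{\nu}{1-\sigma}\Big).$$

*Proof.* List the segments and pins of each net in depth-first order. Those downstream of $j$ form an interval, which is a disjoint union of $O(\log\nu)$ dyadic intervals.

Form one product for each dyadic interval that is used. Its second factor is the sum of $\hat c_kx_k$ over the interval. Its first factor is the weighted sum of $\hat r_j/x_j$ over the components that use the interval. The two factors share no variable, because no component is downstream of itself. The other $O(n)$ terms are listed separately.

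Each segment or pin lies in $O(\log\nu)$ dyadic intervals. So $m=O(n\log\nu)$ and $h=O(\nu)$, and theorem 2 applies. □

For nets of bounded size, this runtime is linear in $n$. For larger nets it has a polylogarithmic factor in $\nu$ that the greedy bound does not have. The greedy bound therefore remains the better one when $\nu$ is very large compared with $\tau$.

### 5.2. Comparison with the greedy algorithm

Take a chain of $n\ge3$ inverters, with fixed capacitances and area weights equal to $c=n^{-2}$. With $x_0=x_{n+1}=1$ and $1\le x_k\le2$, the objective is
$$u(x)=\sum_{k=0}^n\frac{x_{k+1}}{x_k}+c\sum_{k=1}^n\Big(x_k+\frac1{x_k}\Big).$$
The optimum is $x=(1,\dots,1)$, and $\tau=\Theta(n^2)$. On the feasible region,
$$F_k(z)=\frac12\ln\frac{e^{z_{k+1}}+c}{e^{-z_{k-1}}+c}\ge\frac{z_{k-1}+z_{k+1}}{2(1+2c)},$$
as one sees by bounding the two partial derivatives.

Let $\vartheta=\pi/(n+1)$ and $\xi=\cos\vartheta/(1+2c)=1-\Theta(1/\tau)$. Start from the upper bounds and adjust the variables in the order $1,\dots,n$. Induction on the adjustments shows that, after $t$ passes,
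$$z_k\ge(\ln2)\,\xi^{2t+k}\sin k\vartheta.$$
Taking $k=\lceil n/2\rceil$, we find that the greedy algorithm needs time $\Omega(n\tau\log(1/\varepsilon))$ for all $\varepsilon$ below an absolute constant. On the same circuits, theorem 2 gives expected time $O(n\log^{13}\tau\,\log(1/\varepsilon))$.

## 6. Conclusion

For unary geometric programs with $\sigma<1$ given as lists of terms, we have reduced the factor $1/(1-\sigma)$ in the runtime bound of Chu and Wong to a power of its logarithm. The expected runtime stays linear in the number of terms and in $\log(1/\varepsilon)$, and the guarantee still covers every variable. For circuits with large nets, a further polylogarithmic factor in the net size appears.

The algorithm has not been implemented, and we have not tried to optimize its exponents. The analysis does not cover rounding errors or the number of updates of the Lagrange multipliers. It remains open whether the same bounds can be achieved deterministically, and whether the dependence on the net size can be removed.

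## Appendix: Proof of lemma 5

The proof perturbs $v$ by Gaussian noise and uses the entropy inequality. Oliveira [15] used this method for lower tails of random quadratic forms. Here we apply it separately at each scale of the edge energies.

Scale all weights, including those of $G$, so that $\bar\omega=1$. For a possible edge $e=jk$ of weight $\omega$, let $y_e(v)=\sqrt\omega\,|v_j-v_k|$. This is a seminorm, and it is at most 2 on $[-1,1]^V$. Since $R(j,k)<\infty$, it vanishes on the kernel of the Laplacian matrix $\Lambda$ of $G$.

Let $\zeta=(\Lambda^+)^{1/2}\xi$, where $\Lambda^+$ is the pseudoinverse and $\xi$ is a standard Gaussian vector independent of the edges. Then $\zeta_j-\zeta_k$ has variance $R(j,k)$. Put
$$\kappa=\frac1{10T},\qquad\lambda^2=\frac{\kappa^2s}{2T}=120\,T^3.$$
The variable $\lambda y_e(\zeta)$ is the absolute value of a centered Gaussian with variance at most $\kappa^2/(2T)$. So it exceeds $\kappa$ with probability at most $2e^{-T}$.

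*Smoothing.* For $v\in[-1,1]^V$, define
$$\Psi_e(v)=\mathbb E_\zeta\int_{2^{-T}}^{2}2a\,\mathbf 1\big[y_e(v+\lambda a\zeta)>a\big]\,da.$$
The integral always lies in $[0,4]$. When $\lambda y_e(\zeta)\le\kappa$, the indicator is 1 for $a<y_e(v)/(1+\kappa)$ and 0 for $a\ge y_e(v)/(1-\kappa)$. Since $4^{-T}+8e^{-T}\le9\cdot2^{-T}$, it follows that
$$\frac{y_e(v)^2}{(1+\kappa)^2}-9\cdot2^{-T}\le\Psi_e(v)\le\frac{y_e(v)^2}{(1-\kappa)^2}+9\cdot2^{-T}.\tag{7}$$

*One scale.* Fix $a$. For $w\in\mathbb R^V$, let $N_a(w)$ be the number of sampled edges with $y_e(w)>a$, and let $\overline N_a(w)$ be its expectation. Put
$$\Theta_a(w)=\kappa\Big(\frac{\overline N_a(w)}{1+\kappa}-N_a(w)\Big).$$
The edges are independent and $1-e^{-\kappa}\ge\kappa/(1+\kappa)$. Hence $\mathbb Ee^{\Theta_a(w)}\le1$ for each fixed $w$.

Let $\Xi_a=\ln\mathbb E_\zeta e^{\Theta_a(\lambda a\zeta)}$. This variable is bounded and does not depend on $v$. By Jensen's inequality and Fubini's theorem, $\mathbb E\,\Xi_a\le0$.

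The entropy inequality states that
$$\int f\,d\mu\le\mathrm{KL}(\mu\|\mu_0)+\ln\int e^f\,d\mu_0$$
for probability measures $\mu,\mu_0$ and bounded measurable $f$. Take $f(\xi)=\Theta_a(\lambda a(\Lambda^+)^{1/2}\xi)$. Let $\mu_0$ be the standard Gaussian measure, and let $\mu$ be its translate by $\Lambda^{1/2}v/(\lambda a)$. The relative entropy is $Q(v)/(2\lambda^2a^2)$. The translation adds $v$ to $\lambda a\zeta$, up to a vector in the kernel of $\Lambda$. Thus, for every outcome of the sampling and every $v$,
$$\mathbb E_\zeta\,\Theta_a(v+\lambda a\zeta)\le\frac{Q(v)}{2\lambda^2a^2}+\Xi_a.\tag{8}$$

*All scales.* Multiply (8) by $2a/\kappa$ and integrate over $[2^{-T},2]$. Writing $e_1,\dots,e_N$ for the sampled edges, we get
$$\frac1{1+\kappa}\sum_i\mathbb E\Psi_{e_i}(v)-\sum_i\Psi_{e_i}(v)\le\frac{(T+1)\ln2}{12T^2}\,Q(v)+\Xi,$$
where $\Xi$ does not depend on $v$ and $\mathbb E\,\Xi\le0$. By (7),
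$$\overline Y(v)\le\frac{(1+\kappa)^3}{(1-\kappa)^2}\,Y(v)+(1+\kappa)^3\Big(\frac{(T+1)\ln2}{12T^2}\,Q(v)+\Xi+18N2^{-T}\Big).$$
Since $\kappa\le1/10$, we have $(1+\kappa)^3\le4/3$ and $(1+\kappa)^3/(1-\kappa)^2\le1+10\kappa=\rho$. The coefficient of $Q(v)$ is at most $1/(6T)$, because $\frac43(T+1)\ln2\le2T$. The lemma follows with $Z=(1+\kappa)^3(\Xi+18N2^{-T})$. □
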